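# BINARY OPTIMAL DESIGNS FOR NAVIER–STOKES–BRINKMAN FLOW WITHOUT REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Key words.** Topology optimization, Navier–Stokes flow, bang-bang principle, free boundary

**AMS subject classifications.** 35R35, 49J30, 49K20, 49Q10, 76D55

**Abstract.** Density based topology optimization for steady Navier–Stokes flow with a fixed finite Brinkman coefficient is studied in two and three dimensions, without regularization. For objectives that depend on boundary forces and on lower order functionals of the velocity, any positive price on the fluid volume forces every local solution of the box constrained relaxation to be binary. This holds at every Reynolds number, and no price is needed for the dissipated power of a boundary driven flow. In these cases the mixed integer problem has a solution. Moreover, any finitely many boundary forces of a porous design are reproduced exactly by a binary design. If the linearized state equation is invertible and the price or the volume multiplier is positive, the optimal shapes have locally finite perimeter inside the domain. Their boundary there consists of $C^{1,\gamma}$ curves without singular points in two dimensions, and their reduced boundary is a $C^{1,\gamma}$ surface in three dimensions.

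## 1. Introduction.

Topology optimization for fluids asks which part of a domain $D\subset\mathbb R^d$, $d\in\{2,3\}$, should be solid. In the model of Borrvall and Petersson [3], the solid is a porous medium with a large resistance $\bar\alpha$. If $a$ denotes the solid fraction, the flow satisfies

$$\bar\alpha a u-\mu\Delta u+\theta(u\cdot\nabla)u+\nabla p=f,\quad \operatorname{div}u=0\ \text{ in }D,\qquad u=u_D\ \text{ on }\partial D. \tag{1.1}$$

Here $\theta=0$ gives Stokes flow and $\theta>0$ gives Navier–Stokes flow. With the fluid volume $\operatorname{vol}(a):=\int_D(1-a)\,dx$ and its price $c$, the design problem reads

$$\min_{a,u}\ J(a,u)+c\operatorname{vol}(a)\quad\text{s.t. (1.1)},\quad \operatorname{vol}(a)\le V_0,\quad a\in\{0,1\}\text{ a.e.} \tag{1.2}$$

We minimize over pairs because (1.1) may have several solutions. The simplest relaxation is

$$\min_{a,u}\ J(a,u)+c\operatorname{vol}(a)\quad\text{s.t. (1.1)},\quad \operatorname{vol}(a)\le V_0,\quad 0\le a\le1\text{ a.e.} \tag{1.3}$$

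Weak* limits of binary functions need not be binary, so (1.2) is usually regularized. There is one classical exception. For Stokes flow and the total potential power

$$P(a,u):=\frac{\bar\alpha}2(au,u)+\frac\mu2(\nabla u,\nabla u)-(f,u),$$

where $(\cdot,\cdot)$ is the $L^2(D)$ inner product, the reduced objective is concave and (1.3) has a binary solution [3], see also [7]. For other objectives, or for Navier–Stokes flow, this argument is not available, and perimeter or phase field terms are added [10, 11].

Haubner, Neumann and Ulbrich [13] describe binary functions $\rho=1-2a$ as the intersection of the box $|\rho|\le1$ with the sphere $\int_D\rho^2=|D|$. They keep the sphere, penalize the box, and obtain compactness from a term $\frac\eta2\|\rho\|^2_{H^\sigma}$. They point out that bounded variation of the optimal shapes is unclear, and they propose to treat other state equations and costs.

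We ask what remains for $\eta=0$. It turns out that the flow itself enforces both the sphere constraint and local bounded variation. We consider smooth functions $J$ of finitely many boundary forces and of lower order functionals of $u$ (Assumption 1), in one of two cases:

- **(A)** $c>0$;
- **(B)** $c=0$, $J=P$, $f=0$ and $u_D\ne0$.

Case (B) contains the double pipe problem of [3, 13] and its Navier–Stokes version. We prove the following.

1. Every local solution of (1.3) is binary, so (1.2) has a solution (Theorem 3.3). No smallness, uniqueness or nondegeneracy of the flow is assumed.
2. Any finitely many boundary forces of a porous design are attained exactly by a binary design that uses no more fluid (Theorem 3.4).
3. Suppose that the linearized state equation is invertible at a nonconstant local solution, and that $c$ or the volume multiplier is positive. Both are automatic for Stokes flow. Then the shape has locally finite perimeter in $D$. Its boundary in $D$ is $C^{1,\gamma}$ for $d=2$ (Theorem 5.3), and its reduced boundary is $C^{1,\gamma}$ for $d=3$ (Theorem 5.4).

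The reason is that the second variation is a quadratic form of Sobolev order $\sigma=-1$. Where the design is undecided, the first order condition fixes the sign of the spherical mean of its symbol, and a price on fluid makes this sign negative.

The closest earlier results concern scalar equations. The exclusion of intermediate values by oscillating second variations is due to Mazari, Nadin and Privat [15]. Second variations were used to exclude singularities of planar free boundaries by Monneau and Weiss [16] and by Chanillo, Kenig and To [5]. We use both ideas. Ferreri, Mazari-Fouquer and Prunier [8] prove existence and regularity for a class of scalar bilinear control problems, with full regularity in the plane. Buttazzo, Casado-Díaz and Maestre [4] obtain $BV$ bounds for scalar optimal potentials under a monotonicity condition, which corresponds to a price on the solid.

For (1.1) there is no maximum principle, and both the symbol and the kernel of the second variation can change sign. The structure of the Leray projection lets us treat vanishing multipliers. A slicing argument across the flow direction controls the negative part of the kernel. To our knowledge, the three results above are new, and the third is new even for the Stokes problem of [3].

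Section 2 computes the principal part of the second variation, and Section 3 proves the existence results. Section 4 derives a stability inequality, from which Section 5 deduces regularity. Section 6 treats the limit $\eta\to0$. Section 7 shows that the hypotheses on the objective cannot be dropped.

## 2. On the state equation and its linearization.

Let
$$W:=\{w\in H^1(D)^d:\operatorname{div}w=0\},\quad V:=W\cap H_0^1(D)^d,\quad U:=\{u\in W:u=u_D\text{ on }\partial D\}.$$
For $w\in W$ define
$$E(a,u)(w):=\mu(\nabla u,\nabla w)+\theta((u\cdot\nabla)u,w)+\bar\alpha(au,w)-(f,w).$$
A *design* is a measurable function $a:D\to[0,1]$. We call $u\in U$ a *state* of $a$ if $E(a,u)$ vanishes on $V$. In that case $E(a,u)(w)$ depends only on the trace of $w$. It is the weak form of the *boundary force* $\int_{\partial D}(\mu\partial_nu-pn)\cdot w\,ds$, of which pressure drops and wall forces are examples. Local solutions are understood in $L^1(D)\times H^1(D)^d$.

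The following is assumed in Sections 2–6.

**Assumption 1.**

- $D$ is a bounded Lipschitz domain, $\mu,\bar\alpha,V_0>0$ and $\theta\ge0$.
- $f\in L^2(D)^d$ is locally Hölder continuous, and $u_D\in H^{1/2}(\partial D)^d$ has zero flux through each component of $\partial D$.
- $J(a,u)=\Psi(u,y(a,u))$, where $\Psi\in C^2(W\times\mathbb R^m)$ and $y_i(a,u):=E(a,u)(w_i)$ for given $w_1,\dots,w_m\in W$.
- $\Psi$ is of lower order: at every point, $\Psi_{uu}[v_k,v_k]\to0$ whenever $v_k\rightharpoonup0$ in $V$. If $u$ is locally Lipschitz, then $\Psi_u(u,y)$ is represented on $V\cap C_c^\infty(D)^d$ by a locally Hölder continuous field $\psi$.

*Remark* 2.1. Tracking terms $\|u-u_d\|_{L^2}^2$ with Hölder continuous $u_d$ are admissible. So is $P$, since for any $w_1\in U$ every state satisfies
$$P(a,u)=\tfrac12y_1(a,u)-\tfrac12(f,u)-\tfrac\theta4\int_{\partial D}|u_D|^2u_D\cdot n\,ds. \tag{2.1}$$
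We always use this representation of $P$. It requires the term $\frac{\bar\alpha}{2}(au,u)$, whose numerical importance was observed in [13, Remark 6.5].

**Lemma 2.2** (Compactness of the set of states). *Every design has a state. Every sequence of designs $a_k$ with states $u_k$ has a subsequence with $a_k\rightharpoonup^*a$ in $L^\infty(D)$ and $u_k\to u$ in $H^1(D)^d$. Here $u$ is a state of $a$, and $y(a_k,u_k)\to y(a,u)$.*

*Proof.* By Hopf's lemma [12, Lemma IV.2.3], there is $w_D\in U$ with $\theta|((v\cdot\nabla)w_D,v)|\le\frac\mu2\|\nabla v\|_{L^2}^2$ for all $v\in V$. Hence
$$E(a,w_D+v)(v)\ge\tfrac\mu2\|\nabla v\|_{L^2}^2-C\|\nabla v\|_{L^2}$$
uniformly in $a$. This bounds all states and gives existence by Galerkin's method.

Along a subsequence, $a_k\rightharpoonup^*a$, $u_k\rightharpoonup u$ in $H^1$, and $u_k\to u$ in $L^4$. Then $a_ku_k$ and $\operatorname{div}(u_k\otimes u_k)$ converge in $V^*$. Thus $u$ is a state and $u_k\to u$ in $H^1$. The convergence of $y$ follows. ∎

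Fix a design $a$ with state $u$. All derivatives of $\Psi$ are evaluated at $(u,y(a,u))$. For $v\in V$ and $w\in W$ put
$$L(v,w):=\mu(\nabla v,\nabla w)+\theta((u\cdot\nabla)v+(v\cdot\nabla)u,w)+\bar\alpha(av,w),$$
so that
$$E(a+h,u+v)(w)-E(a,u)(w)=L(v,w)+\bar\alpha(hu,w)+\bar\alpha(hv,w)+\theta((v\cdot\nabla)v,w). \tag{2.2}$$
The induced operator $L:V\to V^*$ is a compact perturbation of the Stokes operator, and it is invertible if $\theta=0$. We fix a finite rank operator $T$ such that $L+T$ is invertible, with $T=0$ if $L$ is invertible.

Let $\ell_0\ge0$, and let $\lambda\in W$ solve the adjoint equation
$$L(v,\lambda)=-\ell_0\Psi_uv\quad\text{for all }v\in V. \tag{2.3}$$
Then
$$-\mu\Delta\lambda-\theta(u\cdot\nabla)\lambda+\theta(\nabla u)^\top\lambda+\bar\alpha a\lambda+\nabla\pi=-\ell_0\psi\quad\text{in }D.$$
Bootstrapping with the interior Stokes estimates [9, Section IV.4] gives $u,\lambda\in W^{2,s}_{\rm loc}$ for all $s<\infty$. Hence $u,\lambda\in C^{1,\gamma}_{\rm loc}$ for all $\gamma<1$.

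We need unique continuation with a zero order term, and deduce it from the Carleman estimates of [14].

**Lemma 2.3** (Unique continuation). *Let $w\in H^2_{\rm loc}(D)^d$ satisfy $\operatorname{div}w=0$ and $\Delta w+\nabla\pi=F$, where $|F|\le C(|w|+|\nabla w|)$ locally in $D$. If $w$ vanishes on a set of positive measure, then $w=0$.*

*Proof.* Let $0$ be a density point of $\{w=0\}$, and let $\|\cdot\|_r$ denote the $L^2(B_r)$ norm. The interior Stokes estimates, with $F$ absorbed by interpolation, give
$$r\|\nabla w\|_r+r^2\|\nabla^2w\|_r+r^2\|\nabla\pi\|_r\le C\|w\|_{2r}$$
for small $r$. As in [6], the inequalities of Hölder and Sobolev yield
$$\|w\|_r\le|B_r\cap\{w\ne0\}|^{1/4}\|w\|_{L^4(B_r)}\le o(1)\|w\|_{2r}.$$
So $w,\nabla w,\nabla^2w,\nabla\pi$ and, after subtracting a constant, $\pi$ vanish to infinite order at $0$ in the $L^2$ sense.

Put $l:=|\log|x||$ and $\omega_\beta:=(|x|l^2)^{-2\beta}|x|^{-d}$. By [14, Lemmas 2.1 and 2.4], for large $\beta$ and smooth $v,q,g$ compactly supported in a small punctured ball,
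$$\beta\int\omega_\beta l^{-2}(|x|^2|\nabla v|^2+|v|^2)\le C\int\omega_\beta|x|^4|\Delta v|^2,$$
$$\int\omega_\beta l^2|x|^4|\nabla q|^2\le C\beta\int\omega_\beta l^4|x|^2\big[(|x|^2\Delta q+|x|\operatorname{div}g)^2+|g|^2\big].$$
Let $\zeta\in C_c^\infty(B_{2R})$ equal $1$ on $B_R$. By approximation and the infinite order vanishing, we may insert $v=\zeta w$, $q=\zeta\pi$ and $g=-|x|\zeta F$. Since $\Delta\pi=\operatorname{div}F$, the square bracket is at most $2|x|^2|F|^2$ on $B_R$. Combining the two estimates gives
$$\int_{B_R}\omega_\beta l^{-2}|x|^2(|w|^2+|\nabla w|^2)\le C\int_{B_R}\omega_\beta l^4|x|^4|F|^2+C_R\,\omega_\beta(R),$$
with constants independent of $\beta$.

For small $R$ the first term on the right is absorbed. Dividing by $\omega_\beta(R)$ and letting $\beta\to\infty$ shows that $w=0$ in $B_R$. The radius is locally uniform in the center. Hence the set of density points of $\{w=0\}$ is open and closed in $D$. ∎

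Let $G$ be the Stokes fundamental solution. With $\hat z:=z/|z|$,
$$G(z)=\frac{-\log|z|\,\mathrm{Id}+\hat z\otimes\hat z}{4\pi}\quad(d=2),\qquad G(z)=\frac{\mathrm{Id}+\hat z\otimes\hat z}{8\pi|z|}\quad(d=3).$$
Its symbol is $|\xi|^{-2}(\mathrm{Id}-\hat\xi\otimes\hat\xi)$. For compact $K\subset D$, let $H_K$ consist of the elements of $H^{-1}(\mathbb R^d)^d$ supported in $K$. Convolution with $G$ is bounded from $H_K$ to $H^1(D)^d$, so $\mathcal B(F,F'):=\langle F',G*F\rangle$ is bounded on $H_K\times H_K$.

For $h\in L^\infty(K)$, extended by zero, define
$$v_h:=-\bar\alpha(L+T)^{-1}(hu),\qquad \dot y_{h,i}:=L(v_h,w_i)+\bar\alpha(hu,w_i),$$
$$Q(h):=\bar\alpha(hv_h,\lambda)+\theta((v_h\cdot\nabla)v_h,\lambda)+\tfrac{\ell_0}2\Psi''[(v_h,\dot y_h),(v_h,\dot y_h)].$$

**Lemma 2.4** (Principal part of the second variation). *If $h_ku\rightharpoonup0$ and $h_k\lambda\rightharpoonup0$ in $H_K$, then*
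$$Q(h_k)+\frac{\bar\alpha^2}\mu\mathcal B(h_ku,h_k\lambda)\to0.$$

*Proof.* We have $v_k:=v_{h_k}\rightharpoonup0$ in $V$, hence $v_k\to0$ in $L^4$ and $\dot y_{h_k}\to0$. So the last two terms of $Q(h_k)$ tend to zero.

The fields $z_k:=-\frac{\bar\alpha}\mu G*(h_ku)$ tend to zero smoothly near $\partial D$. The operator $L+T$ differs from the Stokes operator by a compact operator. Thus $v_k-z_k$ solves a Stokes problem whose right hand side tends to zero in $V^*$ and whose boundary values tend to zero in $H^{1/2}$. It follows that $v_k-z_k\to0$ in $H^1$, so $(h_k\lambda,v_k-z_k)\to0$. ∎

## 3. Existence of binary solutions.

The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite. Since $L$ need not be surjective, we use a multiplier rule without constraint qualification. Rules of this type are known [2]. We include the proof.

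**Lemma 3.1** (Second order multiplier rule). *Let $X=X_1\oplus X_2$ and $Y$ be Banach spaces, and let $f_0,f_1:X\to\mathbb R$ and $e:X\to Y$ be $C^2$. Suppose that $e'(0)$ maps $X_1$ isomorphically onto a closed subspace $Y_1$ of finite codimension. Let $0$ be a local minimizer of $f_0$ subject to $f_1\le0$ and $e=0$.*

*Then there is $(\ell_0,\ell_1,y^*)\ne0$ with $\ell_0,\ell_1\ge0$ such that $\Lambda:=\ell_0f_0+\ell_1f_1+y^*e$ satisfies $\Lambda'(0)=0$, and $\Lambda''(0)$ has finite index on $\ker e'(0)$.*

*Proof.* First let $Y=\mathbb R^n$, and let $H\subset X$ be finite dimensional, with a Euclidean norm. Let $x_k$ minimize
$$f_0+k\max(0,f_1)^3+k|e|^2+|x|^4$$
on a small closed ball of $H$. Then $x_k\to0$. Normalize the multipliers $(1,3k\max(0,f_1(x_k))^2,2ke(x_k))$ and pass to a convergent subsequence. The limit satisfies $\Lambda'(0)|_H=0$.

On the kernel of $(f_1,e)'(x_k)$, the Hessian of the penalized function is nonnegative and equals that of the Lagrangian up to $O(|x_k|^2)$. Hence $\Lambda''(0)|_H$ has index at most $n+1$.

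The unit multipliers with $\ell_0,\ell_1\ge0$ and these two properties form a nonempty compact set, which decreases as $H$ grows. By the finite intersection property, one multiplier works for all $H$.

In general, write $Y=Y_1\oplus Y_2$ and $e=(e_1,e_2)$. The implicit function theorem parametrizes $\{e_1=0\}$ near $0$ by a $C^2$ map $\Xi$ on $X_2$. Apply the first case to $f_0\circ\Xi$, $f_1\circ\Xi$ and $e_2\circ\Xi$. Then choose the multiplier of $e_1$ such that $\Lambda'(0)$ vanishes on $X_1$. This does not change $\Lambda\circ\Xi$. Since $X=X_1\oplus\operatorname{ran}\Xi'(0)$, we get $\Lambda'(0)=0$, and therefore
$$(\Lambda\circ\Xi)''(0)=\Lambda''(0)[\Xi'(0)\,\cdot\,,\Xi'(0)\,\cdot\,].$$
Finally, $\ker e'(0)\subset\operatorname{ran}\Xi'(0)$. ∎

**Lemma 3.2** (Pointwise second order condition). *Let $K\subset D$ be compact with $|K|>0$. Suppose that $Q$ has finite index on $L^\infty(K)$ and that $u\cdot\lambda\ge0$ a.e. on $K$. Then $|u||\lambda|=0$ a.e. on $K$.*

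*Proof.* Let $0$ be a density point of $K$, and suppose that $u_0:=u(0)$ and $\lambda_0:=\lambda(0)$ are both nonzero. By continuity $u_0\cdot\lambda_0\ge0$. Put
$$q(\xi):=u_0\cdot\lambda_0-(u_0\cdot\hat\xi)(\lambda_0\cdot\hat\xi).$$
There is a unit vector $\xi_0$ with $q(\xi_0)>0$. If $u_0\cdot\lambda_0>0$, take $\xi_0\perp u_0$. If $u_0\cdot\lambda_0=0$, take $\xi_0=(\hat u_0-\hat\lambda_0)/\sqrt2$.

For $\zeta\in C_c^\infty(B_1)$, the function $\varphi:=k^{-1}\Delta(\zeta\cos(k\xi_0\cdot x))$ has mean zero. By Plancherel's theorem,
$$\mathcal B(\varphi u_0,\varphi\lambda_0)\to\tfrac12q(\xi_0)\|\zeta\|_{L^2}^2\quad\text{as }k\to\infty.$$
Thus for every $n$ there is an $n$-dimensional space $H\subset C_c^\infty(B_1)$ of mean zero functions on which $\varphi\mapsto\mathcal B(\varphi u_0,\varphi\lambda_0)$ is positive definite.

Let $K_r:=B_1\cap r^{-1}K$. For $\varphi\in H$, let $c_r$ be its average over $K_r$, and set
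$$\varphi_r:=\chi_{K_r}(\varphi-c_r),\qquad h_r(x):=r^{-1-d/2}\varphi_r(x/r).$$
Then $h_r\in L^\infty(K)$ depends linearly on $\varphi$ and has mean zero, and $\varphi_r\to\varphi$ in $L^2$. By Poincaré's inequality,
$$|(h_ru,w)|+|(h_r\lambda,w)|\le C\|w\|_{H^1(B_r)}.$$
So $h_ru$ and $h_r\lambda$ tend weakly to zero in $H_K$. Scaling gives
$$\mathcal B(h_ru,h_r\lambda)=\mathcal B(\varphi_ru(r\cdot),\varphi_r\lambda(r\cdot))+O(r^2|\log r|)\to\mathcal B(\varphi u_0,\varphi\lambda_0).$$
The error occurs only for $d=2$, where we use that $\int\varphi_ru(r\cdot)$ and $\int\varphi_r\lambda(r\cdot)$ are $O(r)$.

By Lemma 2.4, the form $\varphi\mapsto Q(h_r)$ is negative definite on $H$ for small $r$. Since $n$ is arbitrary, this is a contradiction. ∎

**Theorem 3.3** (Exactness of the relaxation). *Let Assumption 1 and either (A) or (B) hold. Then every local solution of (1.3) is binary. Consequently, (1.2) has a solution, and (1.2) and (1.3) have the same global solutions.*

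*In case (A), local solutions remain binary if constraints $y_i(a,u)=\bar y_i$, $i\in\mathcal I\subset\{1,\dots,m\}$, are added.*

*Proof.* Let $(a,u)$ be a local solution that is not binary, with $\mathcal I=\emptyset$ in case (B). After discarding redundant constraints, the traces of $w_i$, $i\in\mathcal I$, are linearly independent. Choose $\delta>0$ and a compact set $K\subset D$ of positive measure on which $\delta\le a\le1-\delta$.

*Step 1: Multipliers.* Apply Lemma 3.1 to perturbations $(h,v)\in L^\infty(K)\times V$ of $(a,u)$, with
$$f_0=J+c\operatorname{vol},\qquad f_1=\operatorname{vol}-V_0,\qquad e=\big(E|_V,(y_i-\bar y_i)_{i\in\mathcal I}\big).$$
Since $L$ is Fredholm, we can take $X_1=\{0\}\times(\ker L)^\perp$. We obtain a nonzero multiplier $(\ell_0,\ell_1,z,(\beta_i)_{i\in\mathcal I})$ with $z\in V$. Put
$$\lambda:=z+\sum_{i\in\mathcal I}\beta_iw_i+\ell_0\sum_{i=1}^m\Psi_{y_i}w_i.$$
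By (2.2), the condition $\Lambda'(0)=0$ says that $\lambda$ solves (2.3) and that
$$\bar\alpha\,u\cdot\lambda=\ell_0c+\ell_1\ge0\quad\text{a.e. on }K.$$

*Step 2: Second variation.* Again by (2.2), the form $\Lambda''(0)$ takes the value $2Q(h)$ at $(h,v_h)$. This pair lies in $\ker e'(0)$ if $Tv_h=0$ and $\dot y_{h,i}=0$ for $i\in\mathcal I$. These are finitely many linear conditions, so $Q$ has finite index. Lemma 3.2 gives
$$|u||\lambda|=0\ \text{ a.e. on }K,\qquad \ell_0c+\ell_1=0. \tag{3.1}$$

*Step 3: Case (A).* Here $\ell_0=\ell_1=0$. The independence of the traces implies $\lambda\ne0$, and (2.3) is homogeneous. By Lemma 2.3, $\lambda\ne0$ a.e., so $u=0$ a.e. on $K$. For small $t>0$, the pair $(a+t\chi_K,u)$ is then feasible, has the same $y$ and $J$, and uses less fluid. This contradicts local optimality.

*Step 4: Case (B).* Here $\ell_1=0$. By (2.1), $\Psi_u=0$ and $\lambda=z+\frac{\ell_0}2w_1$ with $w_1\in U$. Since $u_D\neq0$ and $(\ell_0,z)\ne0$, neither $u$ nor $\lambda$ vanishes identically. Lemma 2.3 applies to both and contradicts (3.1).

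Finally, $a\equiv1$ is feasible, so (1.3) has a global solution by Lemma 2.2. It is binary, which proves the remaining assertions. ∎

**Theorem 3.4** (Bang-bang principle). *Let $a_0$ be a design with state $u_0$, and let $w_1,\dots,w_m\in W$. Then there is a binary design $a$ with a state $u$ such that*
$$y(a,u)=y(a_0,u_0),\qquad\operatorname{vol}(a)\le\operatorname{vol}(a_0).$$
*The inequality is strict if $a_0$ is not binary.*

*Proof.* Minimize $\operatorname{vol}(a)$ over all designs and states with $y(a,u)=y(a_0,u_0)$. A minimizer exists by Lemma 2.2. Every minimizer is binary by Theorem 3.3 with $\Psi=0$, $c=1$ and $V_0=|D|$. ∎

In particular, under an upper bound on the fluid volume, binary and porous designs attain the same compact set of force vectors. Every lower semicontinuous function of these forces therefore has a binary minimizer, also for $c=0$.

## 4. On the stability of local solutions.

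Let $(a,u)$ be a local solution of (1.3) in case (A) or (B), and let $L$ be invertible. We call $\{a=0\}$ and $\{a=1\}$ the *phases*.

For $h$ near $0$ in $L^2(D)$, the implicit function theorem gives a solution $u+v(h)$ of the state equation with coefficient $a+h$, where $v(0)=0$. Put $j(h):=J(a+h,u+v(h))$. Let $\lambda\in\sum_i\Psi_{y_i}w_i+V$ solve (2.3) with $\ell_0=1$. Then $j'(0)h=\bar\alpha(hu,\lambda)$.

The feasible designs form a convex set, and $a\equiv1$ satisfies the volume constraint strictly. Hence there is a multiplier $\ell_1\ge0$ such that
$$\phi:=u\cdot\lambda-\kappa,\qquad\kappa:=(c+\ell_1)/\bar\alpha,$$
satisfies
$$\phi\ge0\ \text{ a.e. on }\{a=0\},\qquad\phi\le0\ \text{ a.e. on }\{a=1\}. \tag{4.1}$$
Recall that $\phi\in C^{1,\gamma}_{\rm loc}(D)$ for all $\gamma<1$. We write $\Omega:=\{\phi>0\}$ and $\Gamma:=\{\phi=0\}$, both subsets of $D$. Sections 4 and 5 use the following hypothesis.

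**Assumption 2.** $(a,u)$ is a local solution of (1.3) in case (A) or (B), $a$ is not constant, $L$ is invertible, and $\kappa>0$.

In case (A), $\kappa>0$ always holds. It also holds in case (B) if $\theta=0$ and $a$ is not constant. Indeed, then $\lambda=u/2$, and $\kappa=0$ would force $u=0$ on $\{a=1\}$, contrary to Lemma 2.3.

We measure perturbations by
$$N(h):=\sup\Big\{\int_D|h||w|\,dx:\ \|w\|_{H^1(D)}\le1\Big\}.$$

**Lemma 4.1** (Expansion). *Let $K\subset D$ be compact. For $h\in L^\infty(K)$ with $|h|\le1$ and $\|h\|_{L^1}\to0$,*
$$j(h)-j(0)=\bar\alpha(hu,\lambda)+Q(h)+o(N(h)^2).$$

*Proof.* Both $hu$ and $h\lambda$ have norm $O(N(h))$ in $H_K$. Let $v:=v(h)$, and let $\delta y$ be the change of $y$. The last two terms in (2.2) are $o(1)\|v\|_{H^1}\|w\|_{H^1}$.

Taking $w\in V$ gives $v=v_h+o(N(h))$ in $V$. Taking $w=w_i$ gives $\delta y=\dot y_h+o(N(h))$. Taking $w=\lambda$ and using (2.3) gives the exact identity
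$$\Psi_uv+\Psi_y\cdot\delta y=\bar\alpha(hu,\lambda)+\bar\alpha(hv,\lambda)+\theta((v\cdot\nabla)v,\lambda).$$
Insert these three relations into the second order Taylor expansion of $\Psi$. ∎

**Lemma 4.2** (Volume correction). *Let $Z$ be one of the phases. There are a compact set $K\subset D$ and a constant $C$ such that, for all small $s>0$, some $\zeta_s$ satisfies*
$$0\le\zeta_s\le\chi_{Z\cap K},\qquad\int\zeta_s=s,\qquad N(\zeta_s)\le Cs,\qquad\int|\phi|\zeta_s\le Cs^2.$$

*Proof.* Let $Z=\{a=0\}$. The other case follows by replacing $\phi$ with $-\phi$. If $Z\cap\Gamma$ contains a compact set $K$ of positive measure, take $\zeta_s=s\chi_K/|K|$.

Otherwise, choose a ball $B\Subset D$ in which both phases have positive measure. It contains a point $x_1$ with $\phi(x_1)>0$ and a density point $x_2$ of $\{\phi\le0\}$. Let $K\subset B$ be a thin closed cylinder with axis parallel to $x_2-x_1$, whose base lies in $\Omega$ and whose interior contains $x_2$.

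Let $Y$ be the set of base points whose axial segments meet $\{\phi\le0\}$. By Fubini's theorem, it has positive $(d-1)$-dimensional measure $|Y|$. On each of these segments take the piece of length $s/|Y|$ that precedes the first zero of $\phi$. Let $\zeta_s$ be the characteristic function of the union of the pieces.

On this union $0<\phi\le Cs$, so it lies in $Z$ up to a null set. The one-dimensional Sobolev inequality on the segments gives $\int\zeta_s|w|\le Cs\|w\|_{W^{1,1}(D)}$. ∎

Let $\Phi(r):=\log(1/r)$ for $d=2$ and $\Phi(r):=1/r$ for $d=3$. Define
$$I(S):=\int_S\int_S\Phi(|x-y|)\,dx\,dy.$$
For $x_0\in\Gamma$, the vectors $u_0:=u(x_0)$ and $\lambda_0:=\lambda(x_0)$ satisfy $u_0\cdot\lambda_0=\kappa>0$. Put
$$e:=u_0/|u_0|,\qquad\tau:=\kappa/(2|u_0||\lambda_0|).$$
Let $I_e(S)$ be the part of $I(S)$ that comes from pairs with $|(x-y)\cdot e|\ge\tau|x-y|$.

**Lemma 4.3** (Stability inequality). *For every $x_0\in\Gamma$ there are $R\in(0,\frac14)$ and $C>0$ such that every measurable $S\subset B_R(x_0)$ contained in one phase satisfies*
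$$I(S)\le C\int_S|\phi|\qquad\text{if }d=2, \tag{4.2}$$
$$I(S)\le C\int_S|\phi|+CI_e(S)\qquad\text{if }d=3. \tag{4.3}$$
*If $\lambda_0$ is parallel to $u_0$, then (4.2) also holds for $d=3$.*

*Proof.* Let $s:=|S|>0$. All $o$-terms refer to $R\to0$ and are uniform in $S$. We have $s^2\le I(S)/\Phi(2R)=o(I(S))$. The kernel of $(1-\Delta)^{-1}$ is at most $C\Phi$ near the origin, so $N(\chi_S)^2\le CI(S)$.

Take $\zeta_s$ from Lemma 4.2 in the phase that does not contain $S$, and put
$$h:=(1-2a)(\chi_S+\zeta_s).$$
Then $0\le a+h\le1$ and $\int h=0$, so $j(h)\ge j(0)$ for small $R$. By (4.1),
$$(hu,\lambda)=\int\phi h\le\int_S|\phi|+Cs^2.$$

The functions $h/\sqrt{I(S)}$ are bounded with respect to $N$ and tend to zero in $L^1$. Hence Lemma 2.4 applies to them. Together with Lemma 4.1, it gives
$$\frac{\bar\alpha}\mu\mathcal B(hu,h\lambda)\le\int_S|\phi|+o(I(S)).$$
The terms of $\mathcal B(hu,h\lambda)$ that contain $\zeta_s$ are $O(s\sqrt{I(S)}+s^2)=o(I(S))$. Freezing $u$ and $\lambda$ in the remaining term yields
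$$\frac{\bar\alpha}\mu\int_S\int_Su_0^\top G(x-y)\lambda_0\,dx\,dy\le\int_S|\phi|+o(I(S)).$$

For $d=2$, we have $u_0^\top G(z)\lambda_0=\frac\kappa{4\pi}\Phi(|z|)+O(1)$, which proves (4.2). For $d=3$,
$$8\pi|z|\,u_0^\top G(z)\lambda_0=\kappa+(u_0\cdot\hat z)(\lambda_0\cdot\hat z).$$
This expression is bounded, and it is at least $\kappa/2$ if $|\hat z\cdot e|<\tau$. It is at least $\kappa$ for all $z$ if $\lambda_0$ is parallel to $u_0$. ∎

## 5. Regularity of the optimal shapes.

Fix $x_0\in\Gamma$ and translate it to $0$. Take $R$ from Lemma 4.3, so small that $B_{8R}\Subset D$.

**Lemma 5.1.** *The set $\Gamma$ has measure zero. Hence $\{a=0\}=\Omega$ up to a null set.*

*Proof.* It suffices to consider $\Gamma\cap B_R$. For $d=2$, apply (4.2) to its intersection with each phase.

For $d=3$, let $S$ be its intersection with one phase and with a slab of width $\omega$ orthogonal to $e$. Pairs contributing to $I_e(S)$ have distance at most $\omega/\tau$, so $I_e(S)\le C\omega^2|S|$. Since $I(S)\ge|S|^2/(2R)$, (4.3) gives $|S|\le C\omega^2$. Sum over $O(1/\omega)$ slabs and let $\omega\to0$. ∎

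Put $r_k:=2^{-k}R$ and $A_k:=B_{r_k}\setminus B_{r_{k+1}}$, and define
$$\vartheta_k:=\frac{\min(|A_k\cap\Omega|,|A_k\setminus\Omega|)}{|A_k|},\qquad\Theta_k:=1+\sum_{j<k}\vartheta_j.$$

**Lemma 5.2** (Affine approximation of the gradient). *There are a constant $C_1$ and symmetric matrices $M(x,r)$, for $x\in B_R$ and $0<r\le R$, such that*
$$|\nabla\phi(y)-\nabla\phi(x)-M(x,r)(y-x)|\le C_1r\quad\text{for }y\in B_r(x). \tag{5.1}$$
*Moreover, $|M(0,r_k)|\le C\Theta_k$.*

*Proof.* By their equations, both $w=u$ and $w=\lambda$ have a representation
$$w=G*g+w_0\ \text{ in }B_{8R},\qquad g=\chi_{B_{8R}}(g_0+ag_1), \tag{5.2}$$
where $g_0,g_1$ are Hölder continuous and $w_0$ is smooth. Put
$$M_w(x,r):=\int_{|z-x|>2r}\nabla^2G(x-z)g(z)\,dz.$$
Split the convolution at $|z-x|=2r$. The bound $|\nabla G(z)|\le C|z|^{1-d}$ for the inner part and the bound $|\nabla^3G(z)|\le C|z|^{-1-d}$ for the outer part give
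$$\nabla w(y)-\nabla w(x)=M_w(x,r)(y-x)+O(r).$$
The product rule proves (5.1) with $M=\lambda(x)\cdot M_u+u(x)\cdot M_\lambda$.

Since $\nabla G$ is homogeneous of degree $1-d$, the integral of $\nabla^2G$ over each $A_j$ vanishes. For $x=0$ we may therefore subtract from $g$, on $A_j$, the constant $g_0(0)+a_jg_1(0)$, where $a_j$ is the majority value of $a$ on $A_j$. So $A_j$ contributes at most $C(\vartheta_j+r_j^{\gamma_0})$, where $\gamma_0>0$ is a Hölder exponent of $g_0$ and $g_1$. Summation gives the last claim. ∎

We approximate $\chi_\Omega$ by $\chi_t:=\min(1,\max(0,\phi/t))$, $t\downarrow0$.

**Theorem 5.3** (Two dimensions). *Let $d=2$, and let Assumptions 1 and 2 hold. Then $\nabla\phi\ne0$ on $\Gamma$. Hence $\partial\Omega\cap D=\Gamma$ is an embedded one-dimensional manifold of class $C^{1,\gamma}$ for every $\gamma<1$. In particular, $a\in BV_{\rm loc}(D)$.*

*Proof.* Suppose that $\nabla\phi(0)=0$. By Lemma 5.2, $|\nabla\phi|\le Cr_k\Theta_k$ on $B_{r_k}$. By (4.2), the set $S_t:=\{0<\phi<t\}\cap B_R$ satisfies $|S_t|\le Ct$. Poincaré's inequality on $A_k$ gives
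$$\min_{b\in\mathbb R}\int_{A_k}|\chi_t-b|\le Cr_k\int_{A_k}|\nabla\chi_t|\le Cr_k^2\Theta_k\frac{|S_t\cap A_k|}t.$$
The left hand side tends to $\vartheta_k|A_k|$ as $t\to0$. By Fatou's lemma,
$$\sum_k\frac{\vartheta_k}{\Theta_k}\le C\liminf_{t\to0}\frac{|S_t|}t<\infty.$$
Since $\log\Theta_{k+1}-\log\Theta_k\le\vartheta_k/\Theta_k$, the sequence $\Theta_k$ is bounded. Hence $|\phi(x)|\le C|x|^2$ on $B_R$.

Now apply (4.2) to the larger of the two phases in $B_r$. This gives $r^2\log(1/(2r))\le Cr^2$, which is false for small $r$. ∎

In three dimensions the term $I_e$ has to be absorbed. We do this by testing with a band around a plane orthogonal to the flow, whose thickness is proportional to $|\nabla\phi|$.

**Theorem 5.4** (Three dimensions). *Let $d=3$, and let Assumptions 1 and 2 hold. Put $\Sigma:=\{x\in\Gamma:\nabla\phi(x)=0\}$.*

1. *$\Omega$ has locally finite perimeter in $D$.*
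2. *The reduced boundary of $\Omega$ in $D$ equals $\Gamma\setminus\Sigma$. It is an embedded surface of class $C^{1,\gamma}$ for every $\gamma<1$.*
3. *If $\theta=0$ and $J=P$, then $\Sigma$ has Hausdorff dimension at most $1$.*

*Proof. Step 1: The test sets.* Fix $C_0\ge\max(8C_1,R^{-1}\sup_{B_R}|\nabla\phi|)$. For $s\in\mathbb R$ and $t>0$, put $\delta(x):=x\cdot e-s$ and
$$S:=\{x\in B_R:\ 0<\phi(x)<t,\ \ 0<C_0\delta(x)<|\nabla\phi(x)|\}.$$
Let $d\nu:=t^{-1}\chi_S\,dx$, with total mass $|\nu|$. Write $\mathcal E:=t^{-2}I(S)$ and $\mathcal E_e:=t^{-2}I_e(S)$. Both are finite, and (4.3) gives
$$\mathcal E\le C|\nu|+C\mathcal E_e. \tag{5.3}$$
All constants in Steps 1–3 are independent of $s$ and $t$. We claim that
$$\nu(B_r(x))\le Cr^2/\delta(x)\quad\text{for }x\in S,\ 0<r\le\delta(x)/2. \tag{5.4}$$

Put $b:=C_0\delta(x)/2$, so that $|\nabla\phi|>b$ on $S\cap B_r(x)$. By (5.1), $\nabla\phi$ differs on $B_r(x)$ by at most $b/8$ from an affine field $F$. Hence the six convex sets $B_r(x)\cap\{\pm F_i\ge3b/8\}$ cover $S\cap B_r(x)$.

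On such a set $\pm\partial_i\phi\ge b/4$. Within it, each line parallel to the $i$-th axis therefore meets $\{0<\phi<t\}$ in length at most $4t/b$. Fubini's theorem gives (5.4).

*Step 2: The negative interactions.* Let $(x,y)$ contribute to $\mathcal E_e$. By symmetry we may assume $0<\delta(y)\le\delta(x)$, and then $|x-y|<\delta(x)/\tau$. By (5.4),
$$\int_{B_{\delta(x)/2}(x)}\frac{d\nu(y)}{|x-y|}\le C.$$
It follows that
$$\mathcal E_e\le C|\nu|+4\int q\,d\nu,\qquad q(x):=\frac{\nu(B_{\delta(x)/\tau}(x))}{\delta(x)}.$$
By Fubini's theorem,
$$\int q^2d\nu=\iint\bigg(\int_{Z(y,y')}\frac{d\nu(x)}{\delta(x)^2}\bigg)d\nu(y)\,d\nu(y'),$$
where $Z(y,y'):=\{x\in S:\max(|x-y|,|x-y'|)<\delta(x)/\tau\}$.

On $Z(y,y')$ we have $\delta>\tau|y-y'|/2$. The part of $Z(y,y')$ where $l\le\delta<2l$ lies in $B_{2l/\tau}(y)$. It is covered by a bounded number of balls of radius $l/2$ centered in that part, so its $\nu$-measure is at most $Cl$ by (5.4). Summing over $l=2^j\tau|y-y'|/2$, $j\ge0$, bounds the inner integral by $C/|y-y'|$.

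Thus $\int q^2d\nu\le C\mathcal E$, and the Cauchy–Schwarz inequality yields
$$\mathcal E_e\le C|\nu|+C\sqrt{|\nu|\,\mathcal E}. \tag{5.5}$$

*Step 3: Finite perimeter.* From (5.3) and (5.5) we obtain $\mathcal E\le C|\nu|$. Since $\mathcal E\ge|\nu|^2/(2R)$, this implies $|\nu|\le C$. The set $S$ is empty for $|s|>2R$. Integration over $s$ therefore gives
$$\int_{B_R}|\nabla\chi_t|=\frac1t\int_{B_R\cap\{0<\phi<t\}}|\nabla\phi|=C_0\int_{\mathbb R}|\nu|\,ds\le C.$$
By lower semicontinuity, $\Omega$ has finite perimeter in $B_R$. Away from $\Gamma$, the function $\chi_\Omega$ is locally constant. This proves assertion 1.

*Step 4: Blow-up at a critical point of the reduced boundary.* By the implicit function theorem, $\Gamma\setminus\Sigma$ is a $C^{1,\gamma}$ surface contained in the reduced boundary. Suppose that $0\in\Sigma$ also belongs to the reduced boundary, with inner normal $n_0$. By De Giorgi's theorem [1, Theorem 3.59], $r^{-1}\Omega$ converges locally in measure to $\{z\cdot n_0>0\}$.

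Put $\phi_r(z):=r^{-2}\phi(rz)$. By (5.1), $\nabla\phi_r(z)=M(0,4r)z+O(1)$ on $B_4$. If $M(0,4r)$ were unbounded as $r\to0$, a subsequence of $\phi_r/|M(0,4r)|$ would converge to a nonzero quadratic form. That form would be nonnegative on one half-space and nonpositive on the opposite one. This is impossible, since it is even.

Hence $|\phi(x)|\le C|x|^2$, and the $\phi_r$ are uniformly Lipschitz on $B_4$. Along a subsequence they converge uniformly to a function $\phi_0$ with
$$(z\cdot n_0)\phi_0(z)\ge0,\qquad|\phi_0(z)|\le C|z|^2.$$
In particular, $\phi_0$ vanishes on $n_0^\perp$.

For $b\perp n_0$ with $0<|b|\le2$, write $\Delta_bF(z):=F(z+b)+F(z-b)-2F(z)$. For $w\in\{u,\lambda\}$ and $z\in B_2$, (5.2) gives
$$r^{-1}\Delta_b[(\nabla w)(r\cdot)](z)=\int_{\mathbb R^3}(\Delta_b\nabla G)(z-y)\,g(ry)\,dy+o(1).$$
The kernel $\Delta_b\nabla G$ is integrable on $\mathbb R^3$, and its integral along almost every line parallel to $b$ is zero. The bounded functions $g(r\cdot)$ converge locally in measure to a function of $y\cdot n_0$. So the right hand side tends to zero.

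Since $u,\lambda\in C^1$, the product rule gives $\Delta_b\nabla\phi_r\to0$ pointwise and boundedly on $B_2$. Thus $\Delta_b\phi_0$ is constant on $B_2$, and it vanishes at $0$. For $0<s\le1$ we conclude that
$$0\le\phi_0(sn_0+b)\le\phi_0(sn_0+b)+\phi_0(sn_0-b)=2\phi_0(sn_0)\le Cs^2. \tag{5.6}$$

*Step 5: The blow-up is unstable.* Choose an orthonormal basis $b_1,b_2,n_0$ with $b_1\perp e$. For $0<\varepsilon\le\omega\le1$, let
$$Z:=\{z_1b_1+z_2b_2+z_3n_0:\ 0<z_1<1,\ 0<z_2<\omega,\ 0<z_3<\varepsilon\}.$$
Apply (4.3) to $\Omega\cap rZ$, divide by $r^5$ and let $r\to0$ along the subsequence. With (5.6), this gives
$$I(Z)\le C\varepsilon^2|Z|+CI_e(Z).$$
Pairs contributing to $I_e(Z)$ have distance at most $2\omega/\tau$. Integration over planes orthogonal to $n_0$ shows that $I_e(Z)\le C\omega\varepsilon|Z|=C|Z|^2$. On the other hand,
$$I(Z)\ge|Z|^2\int_0^1\int_0^1\frac{ds\,ds'}{|s-s'|+2\omega}\ge|Z|^2\log\frac1{4\omega}.$$
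For a sufficiently small fixed $\omega$, we obtain $\omega\varepsilon=|Z|\le C\varepsilon^2$. This is false for small $\varepsilon$, and assertion 2 follows.

*Step 6: The singular set.* If $\theta=0$ and $J=P$, then $\lambda=u/2$ by (2.1) and (2.3). So (4.2) holds and gives $|\{|\phi|<t\}\cap B_R|\le Ct$. On the $r$-neighborhood of $\Sigma\cap B_{R/2}$ we have $|\phi|\le C_\gamma r^{1+\gamma}$. This neighborhood therefore has volume $O(r^{1+\gamma})$, and $\Sigma\cap B_{R/2}$ has dimension at most $2-\gamma$. Let $\gamma\to1$. ∎

## 6. Limit considerations for vanishing regularization.

For $\theta=0$, the limit problem of [13, Theorem 5.1] is of the form (1.2) with the additional term $\frac\eta2\|1-2a\|_Y^2$. This term can now be removed as well.

**Corollary 6.1.** *In case (A) or (B), every minimizing sequence of (1.3) has a subsequence that converges in $L^1(D)\times H^1(D)^d$ to a solution of (1.2). If $\theta=0$, and if $Y=BV(D)$ or $Y=H^\sigma(D)$ with $0<\sigma<\frac12$, this applies to global solutions $(a_\eta,u_\eta)$ of the regularized binary problems as $\eta\to0$.*

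*Proof.* By Lemma 2.2, a subsequence converges to a solution $(a,u)$ of (1.3), weakly* in the design and strongly in the state. By Theorem 3.3, $a$ is binary. Hence
$$\|a_k-a\|_{L^1}=\int_D(a_k-a)(1-2a)\,dx\to0.$$

Now let $\theta=0$, so that states are unique. The fluid region of a solution of (1.2) can be approximated in measure by finite unions of cubes of volume at most $V_0$. The corresponding designs lie in $Y$, and their costs converge by Lemma 2.2. Comparison with each of them as $\eta\to0$ shows that $(a_\eta,u_\eta)$ is minimizing. ∎

## 7. On the choice of $c$ and $\Psi$.

One flow shows that the price must be positive for general objectives and that $\Psi$ must be of lower order.

Let $\theta=0$ and $V_0=|D|$, where $D$ is a ball whose closure does not meet $\{x_1=x_2=0\}$. Let $(r,\varphi)$ be polar coordinates in the $(x_1,x_2)$-plane, and let $u_*$ be the unit vector field in the direction of increasing $\varphi$. Put
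$$u_D:=u_*|_{\partial D},\qquad f:=-\mu\Delta u_*+\tfrac{\bar\alpha}2u_*.$$
Then $u_*$ is the state of $a\equiv\frac12$. Write $\|v\|_a^2:=\mu(\nabla v,\nabla v)+\bar\alpha(av,v)$.

**Lemma 7.1.** *With these data, (1.2) has no solution in each of the following cases:*

1. $c=0$ *and* $J=\|u-u_*\|^2_{L^2}$;
2. $c=-\bar\alpha/2$ *and* $J=-P$;
3. $c=\bar\alpha/2$ *and* $J=P+\mu\|\nabla(u-u_*)\|_{L^2}^2+\bar\alpha\|u-u_*\|_{L^2}^2$.

*Proof.* Since $|u_*|=1$, the number $C_*:=P(a,u_*)+\frac{\bar\alpha}2\operatorname{vol}(a)$ does not depend on $a$. The state $u$ of $a$ minimizes $P(a,\cdot)$ on $U$, so
$$P(a,u)+\tfrac{\bar\alpha}2\operatorname{vol}(a)=C_*-\tfrac12\|u-u_*\|_a^2.$$
In all three cases, the solutions of (1.3) are therefore exactly the designs with state $u_*$. Binary designs converging weakly* to $\frac12$ show that (1.2) has the same infimum.

Suppose that a binary design $a$ had the state $u_*$. Then $(a-\frac12)u_*=\nabla p$ for a Lipschitz function $p$, which locally depends only on $\varphi$. This gives $|p'(\varphi)|=r/2$ a.e., which is impossible. ∎

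## 8. Conclusion and Outlook.

For a fixed Brinkman coefficient and in cases (A) and (B), the box constrained relaxation with linear interpolation is exact at every Reynolds number. Its local solutions satisfy the sphere constraint of [13] without being required to. Under Assumption 2 they also lie in $BV_{\rm loc}(D)$, and hence in $H^\sigma_{\rm loc}(D)$ for all $\sigma<\frac12$. In the plane their walls have no singular points inside $D$.

The regularity results are interior, and their constants depend on $\bar\alpha$. We make no claim about the behavior at $\partial D$ or about the limit $\bar\alpha\to\infty$. It also remains open whether singular points occur in three dimensions, and how regular the binary solutions are when $\kappa=0$ or the linearized state equation is not invertible.
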